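\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\bS}{\mathbf S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}

\title{Global Optima of Graph Neural Network Training\\ Transfer from Sampled Graphs, Even Against Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
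Graph Neural Networks (GNNs) meant for a very large graph are often trained on small sampled graphs. Existing guarantees compare outputs or gradients for signals that are fixed before sampling. We show that global optima transfer, even when training chooses node embeddings, rewires edges, or plays against an adversary who sees the sample. For every graph with normalized shift operator $\bS$, a sample of $\widetilde O((1+\tr\bS^2)/\epsilon^2)$ nodes preserves, within $\epsilon$, any min--max problem over a Lipschitz GNN that has a fixed number of rounds and in which edges are chosen last. No graphon or other model of the graph is assumed, and the sample size is minimax optimal up to logarithms. If edges may be chosen in any round, optima still transfer at a polynomial rate, but the exponent is provably worse. As a consequence, adversarial training on growing graphs converges to stationarity on the large graph with no error floor.
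\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) uses the same weights at every node, so it can be trained on a small graph and run on a large one. Transferability theorems support this practice by showing that a fixed GNN behaves similarly on graphs drawn from a common graphon \cite{ruiz}. Cervi\~no, Ruiz and Ribeiro \cite{source,cervino} pointed out that this leaves the main question open: does training on small graphs compete with the \emph{optimal} GNN on the large graph? They proposed growing the graph during training. For Lipschitz graphons and signals, they proved convergence to a neighborhood of a stationary point.

If only a few shared weights are optimized, the question is one of uniform convergence. Graph learning often optimizes much more. Recommender systems learn an embedding for every node, structure learning chooses edges, and robust training minimizes the loss after an attacker has changed features and edges \cite{zugner}. These problems have more variables than the sample has nodes, and the variables are chosen after the sample is seen. The learner may overfit the sample, and so may the attacker.

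We treat all of these problems as games, in which two players take turns choosing weights, node variables and edge variables. Let $\bS$ be the shift operator of an arbitrary large graph, let $\kappa=1+\tr\bS^2$, and sample about $n$ nodes. We prove the following.
\begin{itemize}
\item If edges are chosen last, the sampled game and the large game agree within $\widetilde O(\sqrt{\kappa/n})$. Weights that are optimal on the sample are therefore nearly globally optimal on the large graph (Theorem \ref{thm:main}). Dense graphs have $\kappa\le2$.
\item If edges are chosen in any round, the error is still polynomially small in $n/\kappa$ (Theorem \ref{thm:any}).
\item Adversarial training on growing graphs converges with no error floor (Theorem \ref{thm:alg}).
\item No learner beats the rate $\sqrt{\kappa/n}$. When edges are chosen first, the two games can differ by order $n^{-1/3}$ on dense graphs (Theorem \ref{thm:lower}).
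\end{itemize}
The proofs show that every move on either graph can be imitated on the other, so closely that no later sequence of moves can tell the two apart.

\medskip\noindent\textbf{Related work.}
Results on transferability and size generalization \cite{ruiz,levie,levin1,levin2}, and on training with subgraphs \cite{source,cervino,ali}, concern signals sampled together with the graph. The closest results on variables chosen after sampling come from property testing. The optimum of a dense constraint satisfaction problem can be estimated from a small sample \cite{ggr,advkk}, and there are versions for graphs of large degree \cite{bhhs}. The optimal sample size $O(\epsilon^{-2})$ was recently obtained by Bender and Krauthgamer for Max-Cut \cite{bk}, and by Bei and Wu for dense constraint satisfaction \cite{bw}. Bei and Wu also treat Max-Cut in sparse graphs. For optimization over the edges of a dense graph, Lov\'asz and Vesztergombi \cite{lv} proved a qualitative sampling theorem, Karpinski and Mark\'o \cite{km} gave a triply exponential bound, and Carenini and Seth \cite{cs} gave a polynomial bound for the distance to a testable property. These theorems concern a single optimization. To our knowledge, no earlier work gives a near-optimal rate for alternating optimization, or for edge variables inside a deep network.

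Several ingredients are borrowed. Imitating moves is the Ehrenfeucht--Fra\"iss\'e method. Comparing sets of achievable averages through their support functions goes back to \cite{av} and is used for Max-Cut in \cite{he}. Our entropy bound for convex hulls adapts Maurey's sampling method and its multiscale form \cite{ckp}. Treating hidden quantities of a network as free variables is the method of auxiliary coordinates \cite{mac}.

\section{Graph Neural Networks on Large and Sampled Graphs}

We describe a graph on $N$ nodes by a positive probability vector $\pi$ and a graph shift operator $\bS$ with
\[
S_{ij}\ge0,\qquad S_{ii}=0,\qquad \sum_jS_{ij}\le1,\qquad c_{ij}:=\pi_iS_{ij}=\pi_jS_{ji}.
\]
Our bounds depend on the graph only through
\[
\kappa=1+\tr\bS^2=1+\sum_{i,j}\pi_iS_{ij}^2/\pi_j .
\]
For a dense graph we take $\pi_i=S_{ij}=1/N$ for $i\ne j$ and place the adjacency entries in the messages below. Then $\kappa\le2$, and edges can be inserted as well as deleted. For mean aggregation on any graph without isolated nodes, $\bS$ is the random walk matrix and $\pi$ is proportional to the degrees. A $D$-regular graph then has $\kappa=1+N/D$.

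\subsection{Message Passing Networks}

Let $\theta$ denote shared weights, $a_i$ a variable at node $i$, and $e_{ij}=e_{ji}$ a variable on the pair $\{i,j\}$. Given node multiplicities $u\in[0,\infty)^N$, a GNN with $L$ layers and $F$ features starts from $h_i^0=\rho_i^0(\theta,a_i)$ and computes
\begin{equation}\label{eq:gnn}
m_i^l=\clip\Big(\sum_jS_{ij}u_j\,\psi_{ij}^l(\theta,h_i^{l-1},h_j^{l-1},e_{ij})\Big),\qquad
h_i^l=\rho_i^l(\theta,h_i^{l-1},m_i^l).
\end{equation}
Here $\clip$ is the projection onto $[-1,1]^F$. The loss is
\[
\cL_u(\theta,a,e)=\sum_i\pi_iu_i\,\ell_i(\theta,h_i^L).
\]
The maps may depend on $i$ and $j$ in any way, which accounts for input signals, labels and edge features. The large graph corresponds to $u=\one$. Under AS\ref{as:lip} below, clipping has no effect there.

The convolutional GNNs of \cite{source} have this form, with one step of \eqref{eq:gnn} per filter tap. If their inputs and weights are bounded, then so are their features on the large graph, and we rescale and truncate at that bound.

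\subsection{From Large Graphs to Small Graphs}

Keep each node $i$ independently with probability $p_i=\min\{1,n\pi_i\}$. Put $w_i=1/p_i$ if it is kept and $w_i=0$ otherwise. The loss $\cL_w$ involves only the induced subgraph on the kept nodes, whose expected number is at most $n$. We call $i$ a \emph{hub} if $n\pi_i>1$. Hubs are always kept, and there are none if $\pi$ is uniform and $n\le N$. We write
\[
d=n/\kappa
\]
and assume $d\ge2$. On a regular graph, $d$ is the expected sampled degree up to a factor of two.

If the large graph is drawn from a graphon, the sample is a stochastic graph as in \cite{source}, with a binomial number of nodes. Our bounds then hold for every measurable graphon, uniformly in $N$.

\section{Learning by Transference}

\begin{definition}[Training game]
A training game has $t$ rounds, each assigned to a minimizer or a maximizer. In round $s$ the player sees all earlier moves and chooses $\theta^s\in\Theta^s$, a variable $a_i^s\in A_i^s$ for every node, and a variable $e_{ij}^s\in E_{ij}^s$ for every pair. The payoff is $\cL_u(\theta,a,e)$, where $\theta$, $a_i$ and $e_{ij}$ collect the moves of all rounds. We write $V_u$ for the value of the game, and $V_u(\theta^1,a^1,e^1)$ for its value after the first move.
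\end{definition}

A variable is absent when its set is a single point. For example, robust training with learned embeddings $a^1$, against feature perturbations $a^2$ and edge flips $e$, is
\begin{equation}\label{eq:robust}
\min_{\theta,\,a^1}\ \max_{a^2,\,e}\ \cL_u(\theta,a,e).
\end{equation}
Structure learning is $\min_{\theta,a}\min_e\cL_u$, and poisoning the edges before training is $\max_e\min_\theta\cL_u$.

\begin{definition}[Transfer gap]
The \emph{profile} of a game is the set of functions $\theta^1\mapsto V_u(\theta^1,a^1,e^1)$ obtained as $(a^1,e^1)$ varies. The \emph{transfer gap} $\Delta$ is the Hausdorff distance, in the supremum norm, between the profiles for $u=w$ and $u=\one$.
\end{definition}

So each choice of $(a^1,e^1)$ on one graph has a counterpart on the other whose value is within $\Delta$, for all weights at once. In particular $|V_w-V_\one|\le\Delta$.

\begin{assumption}\label{as:lip}
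The maps $\rho_i^l$ and $\psi_{ij}^l$ take values in $[-1,1]^F$, and $|\ell_i|\le1$. All of them are $B$-Lipschitz for the $\ell_1$ norm in their arguments other than $e_{ij}$.
\end{assumption}
\begin{assumption}\label{as:sets}
The sets $\Theta^s\subset[-1,1]^P$ and $A_i^s\subset[-1,1]^F$ are compact and nonempty, and $1\le|E_{ij}^s|\le q$.
\end{assumption}
\begin{assumption}[Edges last]\label{as:last}
We have $t\ge2$. Edge variables occur only in round $t$, and only on pairs that contain no hub.
\end{assumption}

The condition $t\ge2$ costs nothing, because one player may take consecutive rounds.

\begin{theorem}\label{thm:main}
Under AS\ref{as:lip}--AS\ref{as:last}, for every graph,
\begin{equation}\label{eq:main}
\E\Delta\le C\sqrt{\kappa/n}\,\log^{2t+6}(n/\kappa).
\end{equation}
The constant $C$ depends only on $t,L,B,F,P$, and is polynomial in $F$ and $P$. If the first player minimizes and $(\theta^1,a^1)$ is $\xi$-optimal on the sample, then $\theta^1$ together with the counterpart of $a^1$ is $(\xi+2\Delta)$-optimal on the large graph.
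\end{theorem}

The bound does not depend on $N$. Unlike the gradient bound of \cite{source}, it has no constant term and needs no regularity of the graph or of the signals. It does not depend on $q$, so edge weights may be discretized as finely as desired. It also holds when the attacker has a hard budget of edge flips at each node (Appendix \ref{app:main}).

Without embeddings, the trained weights are deployed unchanged. With embeddings, the counterpart of $a^1$ depends on the large graph, and we do not claim that it can be computed efficiently.

If AS\ref{as:last} is dropped, optima still transfer.

\begin{theorem}\label{thm:any}
Under AS\ref{as:lip} and AS\ref{as:sets}, for every graph,
\[
\E\Delta\le C\,(\kappa/n)^{1/(8t+33)},
\]
where $C$ depends only on $t,L,B,F,P,q$.
\end{theorem}

\subsection{Algorithm Construction}

Consider \eqref{eq:robust} without embeddings and with a convex weight set $\Theta$. The aim is to minimize the robust loss on the large graph, $\cR(\theta)=\max_{a,e}\cL_\one(\theta,a,e)$. Algorithm \ref{alg} adds an attack to each step of the growing scheme of \cite{source}. The attack is computed on the sample alone. It can be far from every optimal attack on the large graph, so the two gradients need not be close. Theorem \ref{thm:main} lets us compare values instead.

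\begin{algorithm}[t]
\caption{Adversarial training on growing graphs}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta_0\in\Theta$ and set $\eta=T^{-1/2}$
\For{$k=0,\dots,T-1$}
\State Draw a fresh sample $w$ with $n=(k+2)\kappa$
\State Find $(a,e)$ that maximizes $\cL_w(\theta_k,a,e)$ within $\xi_k$
\State $\theta_{k+1}=\operatorname{proj}_\Theta\big(\theta_k-\eta\nabla_\theta\cL_w(\theta_k,a,e)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Convergence}

\begin{assumption}\label{as:smooth}
For all $(a,e)$, the gradient $\nabla_\theta\cL_u$ has Euclidean norm at most $G(u)$ and is $\beta(u)$-Lipschitz on $\Theta$. We have $\beta(\one)\le\beta$, and at every step $\E\beta(w)\le\beta$ and $\E G(w)^2\le G^2$.
\end{assumption}

Since $\cR$ need not be differentiable, we measure stationarity as in \cite{dd}, by the gradient of the Moreau envelope $\cM(\theta)=\min_{\theta'\in\Theta}\{\cR(\theta')+\beta\|\theta'-\theta\|_2^2\}$.

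\begin{theorem}\label{thm:alg}
If AS\ref{as:lip}--AS\ref{as:smooth} hold at every step, the iterates of Algorithm \ref{alg} satisfy
\[
\frac1T\sum_{k<T}\E\|\nabla\cM(\theta_k)\|_2^2\le\frac{8+4\beta G^2+C\beta\log^{10}(T+1)}{\sqrt T}+\frac{8\beta}T\sum_{k<T}\xi_k .
\]
\end{theorem}

Up to logarithms, this is the rate known when every attack is computed on the large graph \cite{jnj}. Here no step uses more than $(T+1)\kappa$ nodes in expectation.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
The following hold with $L=1$ and with absolute constants $c>0$ and $B,F,P,q$.
\begin{enumerate}
\item[(a)] Let $\kappa_0\ge2$ and $n\ge2\kappa_0$. There is a family of problems $\min_\theta\max_a\cL_\one$ on graphs with $\kappa\le\kappa_0$ with the following property. Every rule that maps the sampled graph to weights $\hat\theta$ has $\E\cR(\hat\theta)-\min\cR\ge c\sqrt{\kappa_0/n}$ on some member of the family.
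\item[(b)] For infinitely many $n$ there is a game $\max_e\min_{a^2}\max_{a^3}\cL_u$, satisfying AS\ref{as:lip} and AS\ref{as:sets}, on a graph with $\kappa\le2$ and no hubs, for which $\E|V_w-V_\one|\ge cn^{-1/3}$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:main} and part (a), robust training to accuracy $\epsilon$ needs $\widetilde\Theta(\kappa/\epsilon^2)$ sampled nodes in the worst case. Part (b) shows that the order of moves in Theorem \ref{thm:main} is essential. When edges are chosen early, each node can store a long message in them, and these messages can overfit the sample.

\section{Conclusion}

Min--max training problems over Lipschitz GNNs transfer from a node sample to any large graph. The sample size is governed by the single number $\tr\bS^2$, and when edges are chosen last it is determined up to logarithms. We have not determined the logarithmic factors in Theorem \ref{thm:main} or the best exponent in Theorem \ref{thm:any}. Our results reduce the size of the problem to be solved, and the sampled game can still be computationally hard.

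\appendix

\section{Two Lemmas}

Constants $C$ may change from line to line and have the dependence stated in the theorem being proved. The $\varepsilon_x$ are independent uniform signs, and $\aco$ denotes the absolutely convex hull. We use symmetrization and the contraction principle for Rademacher averages \cite{lt}, together with two standard inequalities.
\begin{itemize}
\item \emph{Finite maxima.} The maximum of $Q$ Rademacher sums whose coefficient vectors have Euclidean norm at most $b$ has expectation at most $b\sqrt{2\log Q}$.
\item \emph{Nemirovski's inequality} \cite{nem}. Independent centered vectors $Z_r\in\mathbb R^Q$ satisfy $\E\|\sum_rZ_r\|_\infty^2\le\lambda\sum_r\E\|Z_r\|_\infty^2$, where $\lambda=C_0\log(2Q)\ge1$ and $C_0$ is absolute.
\end{itemize}

\subsection{Imitating one move}

Let $\cG$ be a class of functions $\phi(x,z)$, where $x$ ranges over a finite set and $z$ over a finite set of labels that may depend on $x$. For nonnegative vectors $\alpha,\alpha'$ and labelings $z,z'$, put
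\[
D_\cG(z,z')=\sup_{\phi\in\cG}\sum_x\big[\alpha_x\phi(x,z_x)-\alpha'_x\phi(x,z'_x)\big],\qquad
\Rad(\alpha,\cG)=\max_z\E\sup_{\phi\in\cG}\sum_x\varepsilon_x\alpha_x\phi(x,z_x).
\]
If the labels are pairs $(z,b)$, define $\cG^\downarrow=\aco\{(x,z)\mapsto\max_b\phi(x,z,b):\phi\in\cG\}$.

\begin{lemma}\label{lem:copy}
Let $\cG$ be compact and absolutely convex. For all labelings $z,z',b$ there is a labeling $b'$ with
\[
D_\cG\big((z,b),(z',b')\big)\le D_{\cG^\downarrow}(z,z')+2\Rad(\alpha',\cG).
\]
The same holds with the two sides exchanged.
\end{lemma}

\begin{proof}
Let the $b'_x$ be independent with laws $\mu_x$. By the minimax theorem,
\begin{align*}
&\min_\mu\max_{\phi\in\cG}\sum_x\big[\alpha_x\phi(x,z_x,b_x)-\alpha'_x\E\phi(x,z'_x,b'_x)\big]\\
&\qquad=\max_{\phi\in\cG}\sum_x\big[\alpha_x\phi(x,z_x,b_x)-\alpha'_x\max_{b''}\phi(x,z'_x,b'')\big]\le D_{\cG^\downarrow}(z,z').
\end{align*}
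Take a minimizing $\mu$. By symmetrization, $\sup_\phi\sum_x\alpha'_x[\E\phi(x,z'_x,b'_x)-\phi(x,z'_x,b'_x)]$ has expectation at most $2\Rad(\alpha',\cG)$, so some outcome $b'$ works. Both classes are symmetric, so exchanging the sides does not change $D$.
\end{proof}

We iterate the lemma as follows. Suppose each $x$ receives a label in each of $t$ rounds, and let $\cF$ be a compact class of functions of $x$ and its $t$ labels. Put $\cF_t=\aco\cF$ and $\cF_{s-1}=\cF_s^\downarrow$. Consider two games with the same rounds. Suppose that their payoffs differ by at most $D_{\cF_t}(z,z')$ whenever all moves other than these labels agree. Then the distance between their profiles is at most
\begin{equation}\label{eq:iterate}
D_{\cF_0}+2\sum_{s=1}^t\max\{\Rad(\alpha,\cF_s),\Rad(\alpha',\cF_s)\}.
\end{equation}
To see this, answer a move in either game by applying Lemma \ref{lem:copy} to the labels and repeating all other variables. The final payoffs then differ by at most \eqref{eq:iterate}. Moves in both games can be answered, so backward induction gives the same bound for the values of matched positions, whichever player moves. The answer in round one does not depend on $\theta^1$, as the definition of the profile requires.

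\subsection{Removing the depth}

A \emph{pairwise game} has a payoff of the form
\begin{equation}\label{eq:pair}
\cP_u=\sum_i\pi_iu_if_i(\theta,z_i)+\sum_{i,j}c_{ij}u_iu_j\,g_{ij}(\theta,z_i,z_j,e_{ij}),
\end{equation}
where $z_i$ collects the moves at node $i$, $|f_i|,|g_{ij}|\le1$, and $g_{ij}(\theta,z,z',e)=g_{ji}(\theta,z',z,e)$.

\begin{lemma}\label{lem:pair}
Under AS\ref{as:lip} and AS\ref{as:sets} there is a pairwise game with $t+2$ rounds whose transfer gap $\Delta'$ satisfies $\E\Delta\le C\,\E\Delta'+Cd^{-1/2}$. In this game $\theta$ and each $z_i$ take at most $Q$ values, with $\log(2Q)\le C\log d$, and the edge variables are those of the training game. Under AS\ref{as:last}, it can be chosen without edge variables.
\end{lemma}

\begin{proof}
Write $|\cdot|$ for the $\ell_1$ norm. Put $r_i=\sum_jS_{ij}u_j$ and
\[
\chi(u)=\sum_i\pi_iu_i(r_i-1)_+,\qquad
\zeta(u)=\sum_i\pi_iu_i\Big(\sum_{j\text{ not a hub}}S_{ij}^2u_j^2\Big)^{1/2}.
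\]
Let $u$ be $\one$ or $w$. Then $\E r_i\le1$, hubs have $u_j=1$, and other nodes have $\E u_j^2\le1/(n\pi_j)$. Since $S_{ii}=0$, independence and Jensen's inequality give
\begin{equation}\label{eq:chi}
\E\chi(u),\ \E\zeta(u)\le\Big(\sum_{i,j}\frac{\pi_iS_{ij}^2}{n\pi_j}\Big)^{1/2}\le d^{-1/2}.
\end{equation}

\emph{Step 1: guessing the messages.} Let node $i$ guess all its messages, $\tilde m_i\in[-1,1]^{LF}$. The guess determines states $\tilde h_i^l$ through the maps $\rho_i^l$, with no communication. Let $\tilde\cL_u$ be the loss of these states. Let $\Psi_{ij}$ stack the vectors $\psi_{ij}^l(\theta,\tilde h_i^{l-1},\tilde h_j^{l-1},e_{ij})$ over $l$, and put
\[
\res=\sum_i\pi_iu_i\Big|\tilde m_i-\sum_jS_{ij}u_j\Psi_{ij}\Big|,\qquad
\delta_l=\sum_i\pi_iu_i|\tilde h_i^l-h_i^l|.
\]
Clipping is nonexpansive and $c_{ij}$ is symmetric, so
\[
\sum_i\pi_iu_i|\tilde m_i^l-m_i^l|\le\res+2B\sum_i\pi_iu_ir_i|\tilde h_i^{l-1}-h_i^{l-1}|\le\res+2B\delta_{l-1}+4BF\chi .
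\]
Thus $\delta_0=0$ and $\delta_l\le(B+2B^2)\delta_{l-1}+B\res+4B^2F\chi$. For a constant $K$ this gives
\begin{equation}\label{eq:stab}
|\tilde\cL_u-\cL_u|\le K(\res+\chi).
\end{equation}
The guess $\tilde m=m$ has $\tilde\cL_u=\cL_u$ and $\res\le LF\chi$. Hence $\max_{\tilde m}(\tilde\cL_u-K\res)$ is within $KLF\chi$ of $\cL_u$.

\emph{Step 2: checking the guess.} With multipliers $y_i\in[-1,1]^{LF}$,
\begin{equation}\label{eq:dual}
\tilde\cL_u-K\res=\min_y\Big\{\sum_i\pi_iu_i\big[\ell_i(\theta,\tilde h_i^L)-K\langle y_i,\tilde m_i\rangle\big]
+\frac K2\sum_{i,j}c_{ij}u_iu_j\big[\langle y_i,\Psi_{ij}\rangle+\langle y_j,\Psi_{ji}\rangle\big]\Big\}.
\end{equation}
Append the rounds $\max_{\tilde m}$ and $\min_y$ to the game. After division by a constant, the expression in braces has the form \eqref{eq:pair}.

\emph{Step 3: removing the edges under AS\ref{as:last}.} We may assume that the last player maximizes, since otherwise we negate the loss and exchange the players. Fix $\theta,a,\tilde m$. Allow the $e_{ij}$ to be independent and random, and replace $\Psi_{ij}$ by $\E\Psi_{ij}$ in $\res$. Drawing the edges increases this residual by at most $LF\zeta$ in expectation, by a variance bound on each coordinate. So the relaxation changes $\max_e(\tilde\cL_u-K\res)$ by at most $KLF\zeta$.

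The relaxed expression in \eqref{eq:dual} is affine in $y$ and affine in the vector of edge laws. By the minimax theorem, the maximum over these laws moves inside $\min_y$. It then splits over pairs, and replaces the last bracket in \eqref{eq:dual} by its maximum over $e_{ij}$. No edge variables remain.

\emph{Step 4: discretizing.} In both cases $f_i$ and $g_{ij}$ are $C$-Lipschitz in $\theta$ and in the node moves $(a_i,\tilde m_i,y_i)$. Round each such move to a $1/d$-net of its set. This gives $\log(2Q)\le C\log d$. It changes the payoff uniformly by at most $(C/d)(\sum_i\pi_iu_i+\sum_{i,j}c_{ij}u_iu_j)$, whose expectation is at most $2C/d$.

A uniform change of the payoff moves the profile by at most the same amount, so the lemma follows from \eqref{eq:chi}. All constants are polynomial in $F$ and $P$, and none depends on $q$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

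We show that a pairwise game with $t$ rounds and no edge variables has
\begin{equation}\label{eq:goal}
\E\Delta'\le C\lambda^{(t+3)/2}(\log d)^{t+2}d^{-1/2},\qquad\lambda=C_0\log(2Q).
\end{equation}
Lemma \ref{lem:pair} then gives \eqref{eq:main}, because with $t+2$ rounds the power of $\log d$ is $(3t+13)/2\le2t+6$. The last assertion of the theorem follows from the definition of $\Delta$.

\emph{Step 1: the test functions.} Below, $i$ ranges over the nodes that are not hubs, and $j$ over all nodes. For a vector $v\ge0$, let $\cF(v)$ consist of the functions
\[
\phi(i,z)=f_i(\theta,z)+\sum_jS_{ij}\sum_b\nu_j(b)g_{ij}(\theta,z,b),
\]
where $\theta$ is arbitrary and each $\nu_j$ is a nonnegative measure on labels with mass at most $v_j$. Let $\cF_s(v)$ be the classes derived from it as in \eqref{eq:iterate}. They increase with $v$.

Let $z,z'$ agree on the hubs, and take $\nu_j=w_j\delta_{z_j}+\delta_{z'_j}$. Then
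\[
\cP_w(\theta,z)-\cP_\one(\theta,z')=\sum_i\pi_i\big[w_i\phi(i,z_i)-\phi(i,z'_i)\big].
\]
Indeed, hubs would contribute zero to this sum, and once they are included the mixed terms cancel by symmetry. So \eqref{eq:iterate} applies with $\cF=\cF(\one+w)$, $\alpha=\pi w$ and $\alpha'=\pi$, where products of vectors are coordinatewise.

The class depends on the sample. To handle this, let $w'$ be an independent copy of $w$ and put $v=\one+w+w'$. By Jensen's inequality and monotonicity,
\[
\E D_{\cF_0(\one+w)}\le\E\sup_{\phi\in\cF_0(v)}\sum_i\pi_i(w_i-w'_i)\phi(i)=\E\Rad(\pi|w-w'|,\cF_0(v)).
\]
The equality holds because exchanging $w_i$ and $w'_i$ leaves $v$ unchanged. Each of the vectors $\pi$, $\pi w$ and $\pi|w-w'|$ satisfies
\begin{equation}\label{eq:alpha}
0\le\alpha_i\le\min\{1/n,\ \pi_iv_i\}.
\end{equation}
It remains to bound $\Rad(\alpha,\cF_s(v))$ for all $s$ and all such $\alpha$.

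\emph{Step 2: a norm.} Fix $v$ and put
\[
\|\phi\|^2=\sum_i\pi_iv_i\max_z\phi(i,z)^2,\qquad R^2=1+\sum_i\pi_iv_i\Big(1+\sum_jS_{ij}v_j\Big)^2,
\]
\[
\sigma_j=v_j\Big(\sum_i\pi_iv_iS_{ij}^2\Big)^{1/2},\qquad\sigma=\sum_j\sigma_j .
\]
Every class lies in the ball of radius $R$. Nemirovski's inequality, applied at each $i$, holds for this norm with the same $\lambda$. We have $\E v_j=3$ and $\operatorname{Var}v_j\le2/(n\pi_j)$. Independence, $S_{ii}=0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:moments}
\E R^2\le1+3(16+2/d)\le52,\qquad
\E\sigma\le3^{3/2}\sum_j\sqrt{\pi_j}\Big(\sum_i\frac{\pi_iS_{ij}^2}{\pi_j}\Big)^{1/2}\le3^{3/2}\sqrt\kappa .
\end{equation}
Write $H_k(\cG)$ for the logarithm of the least number of balls of radius $R2^{-k}$ that cover $\cG$.

\emph{Step 3: entropy of $\cF(v)$.} Fix $\phi\in\cF(v)$ and a radius $\epsilon$. If $\sigma=0$, the class has at most $Q$ elements, so assume $\sigma>0$. Draw $j$ with probability $\sigma_j/\sigma$. Then draw $b$ with probability $\nu_j(b)/v_j$, and a blank with the remaining probability. The function
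\[
(i,z)\mapsto(\sigma/\sigma_j)v_jS_{ij}g_{ij}(\theta,z,b),
\]
taken to be zero for a blank, has norm at most $\sigma$ and mean $\phi-f$. The average of $m=\lceil32\lambda\sigma^2/\epsilon^2\rceil$ independent draws has mean square error at most $\epsilon^2/8$. So it is within $\epsilon/2$ of its mean with probability at least $1/2$.

The law of the indices $(j_1,\dots,j_m)$ does not depend on $\phi$. Hence, given any subset of $\cF(v)$ with pairwise distances above $\epsilon$, one sequence of indices approximates at least half of its members. A fixed sequence yields at most $Q(Q+1)^m$ approximations, and distinct members need distinct ones. A maximal such subset is an $\epsilon$-net, so
\begin{equation}\label{eq:base}
H_k(\cF(v))\le C\lambda^2(1+\sigma^2/R^2)\,4^k\qquad(k\ge0).
\end{equation}

\emph{Step 4: each round costs only logarithms.} Let $\cG$ lie in the ball of radius $R$, and suppose $H_k(\cG)\le H4^k(k+1)^\gamma$ for all $k$, with $H\ge1$ and $\gamma\ge0$. We claim that
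\begin{equation}\label{eq:hull}
H_k(\aco\cG)\le C2^\gamma\lambda H4^k(k+1)^{\gamma+2}.
\end{equation}
For $g\in\cG$, let $g_l$ be its nearest center at radius $R2^{-l}$, with $g_0=0$. An element of $\aco\cG$ has the form $\E[\xi g]$ for a random sign $\xi$ and a random $g\in\cG$. It is within $R2^{-k-1}$ of $\sum_{l=1}^{k+1}\E[\xi(g_l-g_{l-1})]$.

The $l$th signed increment has norm at most $3R2^{-l}$, and takes at most $\exp(3H4^l(l+1)^\gamma)$ values. Replace its expectation by the average of $m_l=\lceil36\lambda(k+1)4^{k+1-l}\rceil$ draws, all independent. The total mean square error is at most
\[
\lambda\sum_{l=1}^{k+1}\frac{(6R2^{-l})^2}{m_l}\le R^24^{-k-1}.
\]
So some outcome is within $R2^{-k}$ of $\E[\xi g]$. The logarithm of the number of possible outcomes is at most $\sum_l3m_lH4^l(l+1)^\gamma$, which proves \eqref{eq:hull}.

Maximizing over the last label is nonexpansive for our norm. Each $\cF_s(v)$ arises from $\cF(v)$ by such maxima and at most $t+1$ hulls. By \eqref{eq:base} and \eqref{eq:hull},
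\[
H_k(\cF_s(v))\le C\lambda^{t+3}(1+\sigma^2/R^2)\,4^k(k+1)^{2t+2}.
\]

\emph{Step 5: chaining.} By \eqref{eq:alpha}, every function $\phi$ and labeling $z$ satisfy $\sum_i\alpha_i^2\phi(i,z_i)^2\le\|\phi\|^2/n$ and $\sum_i\alpha_i|\phi(i,z_i)|\le R\|\phi\|$. Write $\phi\in\cF_s(v)$ as a sum of $J=\lceil\log_2d\rceil$ increments between successive centers, plus a remainder of norm at most $R2^{-J}$. The bound for finite maxima gives
\[
\Rad(\alpha,\cF_s(v))\le R^22^{-J}+\sum_{k=1}^J\frac{3R2^{-k}}{\sqrt n}\sqrt{4H_k(\cF_s(v))}
\le\frac{R^2}d+C\lambda^{(t+3)/2}J^{t+2}\,\frac{R+\sigma}{\sqrt n}.
\]
Taking expectations and using \eqref{eq:moments} proves \eqref{eq:goal}. \qed

\medskip\noindent\emph{Hard budgets.} Suppose the last player maximizes over flips $e_{ij}\in\{0,1\}$, subject to $o_i:=\sum_jS_{ij}u_je_{ij}\le b_i$ at every node with $u_i>0$, where $b_i\in[0,1]$. One more feature computes $\min\{o_i,1\}$, so the loss may include a multiple of the penalty $X=\sum_i\pi_iu_i(\min\{o_i,1\}-b_i)_+$. Feasible attacks have $X=0$.

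Given any attack, visit the nodes in turn and undo flips until each is within budget. The undone pairs have total weight $\sum c_{ij}u_iu_j\le2(X+\chi+\zeta)$, where $\zeta$ pays for the last flip undone at each node. Used as a guess for the new attack, the old messages have residual at most $LF\chi+4LF(X+\chi+\zeta)$. By \eqref{eq:stab}, the constrained maximum of $\cL_u$ is within $C(\chi+\zeta)$ of the unconstrained maximum of $\cL_u-4KLFX$. So \eqref{eq:main} holds for the constrained game too.

\section{Proof of Theorem \ref{thm:any}}

We show that a pairwise game with $t$ rounds has $\E\Delta'\le C\sqrt\lambda\,d^{-1/(8t+16)}$. With $t+2$ rounds and $\lambda\le C\log d$, Lemma \ref{lem:pair} then gives the theorem.

\emph{Step 1: one group at a time.} Split the nodes independently and uniformly into $m=\lceil d^{1/(8t+16)}\rceil$ groups, and set $g_{ij}=0$ inside each group. For $u=\one$ and $u=w$, this changes the payoff uniformly by an amount with expectation at most $1/m$. Now change the multiplicities from $w$ to $\one$ one group at a time. It suffices to show that each change moves the profile by at most $C\sqrt\lambda\,d^{-1/(4t+8)}$ in expectation.

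Fix the partition and one change. Let $x$ range over the nodes of the current group that are not hubs, and $j$ over the nodes outside the group. The multiplicities $u_j$ have mean one and are independent of the $w_x$. We regard $(z_x,(e_{xj})_j)$ as the label of $x$. Put $\gamma_{xj}=S_{xj}u_j$ and $r_x=\sum_j\gamma_{xj}$. Let $\cF$ consist of the functions
\[
\phi(x,z,e)=f_x(\theta,z)+2\sum_j\gamma_{xj}\,g_{xj}(\theta,z,b_j,e_j),
\]
indexed by $\theta$ and by labelings $b$ of the outside nodes. The part of the payoff that involves the labels of the nodes $x$ is $\sum_x\pi_xu_x\phi(x,z_x,e_x)$ for some $\phi\in\cF$. So \eqref{eq:iterate} applies with the vectors $\pi w$ and $\pi$.

The class does not depend on the $w_x$, so symmetrization gives $\E D_{\cF_0}\le2\E\Rad(\pi w,\cF_0)$. It remains to bound $\E\Rad(\alpha,\cF_s)$ for $\alpha\in\{\pi,\pi w\}$. Note that $\alpha_x\le1/n$ and $\E\alpha_x=\pi_x$. Fix $u$, $\alpha$, $s$ and a labeling for the first $s$ rounds. Write $\phi(x)$ for the value of $\phi\in\cF_s$ at $x$ and its label.

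\emph{Step 2: each node needs few edges.} Every $\phi\in\cF_s$ is computed by a finite tree. Its leaves are members of $\cF$, and its inner vertices take absolutely convex combinations or maximize over one round of the label. Fix such a tree. Let $\phi^{\gamma'}$ be the function it computes when $\gamma'$ replaces $\gamma$ in the leaves.

Let $M=\lceil d^{1/(2t+4)}\rceil$, and let the $U_j$ be independent and uniform on $[0,1]$. Define
\[
p_{xj}=\min\{1,\ M\gamma_{xj},\ M\kappa\pi_ju_j\},\qquad
\gamma'_{xj}=\frac{\gamma_{xj}}{p_{xj}}\mathbb 1\{U_j\le p_{xj}\},\qquad
\sigma_x^2=\sum_{j\in I_x}\frac{\gamma_{xj}^2}{p_{xj}},
\]
where $I_x=\{j:0<p_{xj}<1\}$, and $\gamma'_{xj}=0$ if $\gamma_{xj}=0$. We have $\sigma_x^2\le r_x/M+\sum_jS_{xj}^2u_j/(M\kappa\pi_j)$. Averaging over $u$ gives
\begin{equation}\label{eq:sig}
\sum_x\pi_x\E\sigma_x^2\le2/M,\qquad\sum_x\pi_x\E r_x^2\le2 .
\end{equation}
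We claim that
\begin{equation}\label{eq:sparse}
\E_U|\phi^{\gamma'}(x)-\phi(x)|\le C\sqrt\lambda\,\sigma_x .
\end{equation}

To prove this, we apply Lemma \ref{lem:copy} a second time, now to the edges at $x$. Fix $x$ and write $I=I_x$. By induction on the tree, we attach to each subtree $\phi$ a compact, absolutely convex class $\cG$ of functions of $(j,e_j)$, $j\in I$. The class does not depend on the weights and has two properties.
\begin{enumerate}
\item[(i)] $\Rad(\omega,\cG)\le C\sqrt\lambda\|\omega\|_2$ for every $\omega\ge0$.
\item[(ii)] If nonnegative weights $\gamma,\gamma'$ and edge labels $e,e'$ agree outside $I$, then for every $z$,
\[
|\phi^\gamma(x,z,e)-\phi^{\gamma'}(x,z,e')|\le D_\cG(e,e')+C\sqrt\lambda\,(\|\gamma_I\|_2+\|\gamma'_I\|_2).
\]
Here $\gamma_I=(\gamma_{xj})_{j\in I}$, and $D_\cG$ uses the coefficients $\gamma_I$ and $\gamma'_I$.
\end{enumerate}
At a leaf, take the absolutely convex hull of the functions $2g_{xj}(\theta,z,b_j,e_j)$, one for each of the at most $Q$ values of $z$. Then (i) is the bound for finite maxima, and (ii) is immediate.

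At a combination $\sum_\tau\mu_\tau\phi_\tau$, take the Minkowski sum $\sum_\tau|\mu_\tau|\cG_\tau$. Both properties persist with the same constants.

At a maximum, take $\cG^\downarrow$. For (ii), consider a maximizing move on the side with the larger value. Repeat its node label and its edges outside $I$ on the other side, and answer on $I$ by Lemma \ref{lem:copy}. For (i), the contraction principle and the identity $2\max\{y,y'\}=y+y'+|y-y'|$ give $\Rad(\omega,\cG^\downarrow)\le2q\Rad(\omega,\cG)$. The constants grow only at maxima, and each branch has at most $t$ of them.

Now take $e=e'$ in (ii). By symmetrization and (i), $\E_UD_\cG(e,e)\le C\sqrt\lambda\,\E_U\|\gamma'_I\|_2$. Both $\E_U\|\gamma'_I\|_2$ and $\|\gamma_I\|_2$ are at most $\sigma_x$, which proves \eqref{eq:sparse}.

\emph{Step 3: each tree needs few leaves.} Let $N_x$ be the number of $j$ with $\gamma'_{xj}>0$, so that $\E_UN_x\le Mr_x$. With weights $\gamma'$, the functions in the tree distinguish at most $Qq^{tN_x}$ labels of $x$. They are bounded at $x$ by $B_x=1+2\sum_j\gamma'_{xj}$.

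Starting at the root, replace each combination by the average of $M^2$ independent signed draws of its children. Call the result $\hat\phi$. There are at most $t+1$ levels of combinations. By symmetrization and the bound for finite maxima, each level adds at most $CB_x\sqrt{\lambda+N_x}/M$ to the expected largest error over the labels of $x$. Also $\E_UB_x^2\le(1+2r_x)^2+4\sigma_x^2$. Together with \eqref{eq:sparse} and the Cauchy--Schwarz inequality, this gives
\[
\E\sum_x\alpha_x|\hat\phi(x)-\phi(x)|\le\eta:=C\sqrt\lambda\sum_x\alpha_x\Big(\sigma_x+\frac{1+r_x^2+\sigma_x^2}{\sqrt M}\Big),
\]
where the expectation is over $U$ and the draws.

\emph{Step 4: counting.} A leaf of $\hat\phi$ depends on $b$ only through the nodes of $J=\{j:U_j\le M\kappa\pi_ju_j\}$. There are at most $M^{2t+2}$ leaves. So, given $U$, there are at most $\exp(C\lambda M^{2t+2}(1+|J|))$ possible functions $\hat\phi$.

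Put $Z=\sum_j\pi_ju_j$. For each $\phi$, Markov's inequality shows that with probability at least $1/2$ we have $|J|\le4M\kappa Z$ and an error of at most $4\eta$. The law of $U$ does not depend on $\phi$. As in Step 3 of Appendix \ref{app:main}, it follows that $\cF_s$ contains an $8\eta$-net for the distance $\sum_x\alpha_x|\phi(x)-\phi'(x)|$ whose size has logarithm at most $H=C\lambda M^{2t+3}\kappa(1+Z)$.

Neither $\eta$ nor $H$ depends on the labeling, and $|\phi(x)|\le1+2r_x$. Therefore
\[
\Rad(\alpha,\cF_s)\le8\eta+\Big(\frac{2H}n\sum_x\alpha_x(1+2r_x)^2\Big)^{1/2}.
\]
Average over $u$ and $\alpha$, using \eqref{eq:sig}, $\E Z\le1$ and the Cauchy--Schwarz inequality. This gives
\[
\E\Rad(\alpha,\cF_s)\le C\sqrt\lambda\,\big(M^{-1/2}+(M^{2t+3}/d)^{1/2}\big)\le C\sqrt\lambda\,d^{-1/(4t+8)},
\]
as required. \qed

\section{Proof of Theorem \ref{thm:alg}}

We insert Theorem \ref{thm:main} into the argument of \cite{dd,jnj}. The function $\cR$ is $\beta$-weakly convex. So the minimizer $\hat\theta$ in $\cM(\theta_k)$ is unique, and $\nabla\cM(\theta_k)=2\beta(\theta_k-\hat\theta)$.

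Let $g$ be the gradient used in step $k$, and $\Delta_k$ the transfer gap of its sample. The sampled robust loss is uniformly within $\Delta_k$ of $\cR$. By smoothness and the choice of the attack,
\[
\langle g,\hat\theta-\theta_k\rangle\le\cR(\hat\theta)-\cR(\theta_k)+2\Delta_k+\xi_k+\tfrac12\beta(w)\|\hat\theta-\theta_k\|_2^2 .
\]
Moreover $\cR(\hat\theta)-\cR(\theta_k)\le-\beta\|\hat\theta-\theta_k\|_2^2$. Projection is nonexpansive, so
\[
\cM(\theta_{k+1})\le\cM(\theta_k)+2\beta\eta\langle g,\hat\theta-\theta_k\rangle+\beta\eta^2\|g\|_2^2 .
\]
The sample is independent of $\theta_k$. Taking expectations gives
\[
\E\cM(\theta_{k+1})\le\E\cM(\theta_k)-\tfrac\eta4\E\|\nabla\cM(\theta_k)\|_2^2+2\beta\eta(2\E\Delta_k+\xi_k)+\beta\eta^2G^2 .
\]
Sum over $k$. Then use $|\cM|\le1$ on $\Theta$ and $\E\Delta_k\le C(k+2)^{-1/2}\log^{10}(k+2)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).} We use the second moment method for planted partitions, as in \cite{mns}. Let $\mathbf A$ be an Erd\H os--R\'enyi graph with edge probability $1/\kappa_0$. Put $\pi_i=1/N$ and $\bS=\kappa_0\mathbf A/(2N)$, and let $N\to\infty$. With probability $1-o(1)$, all row sums are at most one and $\kappa\le\kappa_0$.

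Put $\epsilon=\frac12\sqrt{\kappa_0/n}$ and give each edge an independent sign $x_{ij}$. In the null model the signs are uniform. In the planted model, $x_{ij}$ has mean $\epsilon s_is_j$, given hidden uniform signs $s_i$. Let $\theta\in[0,1]$ and $a_i\in\{\pm1\}$. Use the messages $x_{ij}a_j$ and the node loss $\theta(a_im_i-\epsilon/4)/2$. Then
\[
\cR(\theta)=\frac\theta2\Big(\max_a\frac1N\sum_{i,j}S_{ij}x_{ij}a_ia_j-\frac\epsilon4\Big).
\]
With probability $1-o(1)$, the maximum is $o(1)$ in the null model, by Hoeffding's inequality and a union bound. In the planted model it is at least $\epsilon/2-o(1)$, by taking $a=s$. The excess loss of $\hat\theta$ is thus at least $(1-\hat\theta)\epsilon/8-o(1)$ in the first model, and at least $\hat\theta\epsilon/8-o(1)$ in the second.

The unsigned sampled graph has the same law in both models. Given this graph, the second moment of the likelihood ratio is
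\[
\E_s\prod_{\{i,j\}\text{ an edge}}(1+\epsilon^2s_is_j)=\sum_\Gamma\epsilon^{2|\Gamma|},
\]
where $\Gamma$ ranges over the edge sets in which all degrees are even. Each such set is an edge-disjoint union of cycles, so the sum is at most $\exp(\sum_{\text{cycles }\Gamma}\epsilon^{2|\Gamma|})$. The expected number of $k$-cycles is at most $(n/\kappa_0)^k/(2k)$.

The Kullback--Leibler divergence between the two laws of the sample is therefore at most $\sum_{k\ge3}4^{-k}/(2k)\le1/288$. By Pinsker's inequality, their total variation distance is at most $1/24$. Hence $\E_{\rm null}(1-\hat\theta)+\E_{\rm planted}\hat\theta\ge23/24$. For large $N$, the expected excess loss is at least $\epsilon/20$ on some fixed admissible graph.

\medskip\noindent\emph{Part (b).} Let $M$ be a large integer, and put
\[
\omega=40000,\qquad T=(100\,\omega M)^2,\qquad n=TM/100 .
\]
Then $T^{-1/2}$ is a constant multiple of $n^{-1/3}$. Let $\Omega=\{0.01,0.02,\dots,1\}$. Each node $i$ has a group $\tau_i\in[T]$, a slot $s_i\in[M]$, a symbol $b_i\in\Omega$ and a sign vector $U_i\in\{\pm1\}^T$. All combinations occur equally often, $\pi_i=S_{ij}=1/N$ for $i\neq j$, and $N$ is very large in terms of $M$. The game has three rounds.
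\begin{enumerate}
\item The maximizer chooses $e_{ij}=(e_{i\to j},e_{j\to i})\in\Omega^2$, subject to $e_{i\to j}=b_i$ whenever $s_j=s_i$.
\item The minimizer chooses $k_i\in[0,1]$.
\item The maximizer chooses $a_i$ in the unit disc of $\mathbb C=\mathbb R^2$.
\end{enumerate}
Node $i$ aggregates the messages $e_{i\to j}k_j$ into $m_i$, and the messages $U_i(\tau_j)a_j$ into $y_i$. With $z_i=\exp(\mathrm i\,\omega Mm_i)$, its loss is
\[
|\operatorname{Re}y_i|+|\operatorname{Im}y_i|-\frac{|a_i-z_i|}{\omega M}.
\]
After halving the loss, AS\ref{as:lip} and AS\ref{as:sets} hold with absolute constants. Define $Y(a)\in\mathbb C^T$ by $Y_\tau(a)=\sum_{j:\tau_j=\tau}\pi_ju_ja_j$. For a uniform sign vector $U$, the second and fourth moments of $\langle U,Y\rangle$ give
\begin{equation}\label{eq:khin}
\frac{\|Y\|_1}{\sqrt{3T}}\le\frac{\|Y\|_2}{\sqrt3}\le\E\big(|\operatorname{Re}\langle U,Y\rangle|+|\operatorname{Im}\langle U,Y\rangle|\big)\le\sqrt2\,\|Y\|_2 .
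\end{equation}

\emph{The large graph.} Include the terms $j=i$, with $e_{i\to i}=b_i$. This changes the payoff by $O(1/N)$. Let $\bar e_{is}$ be the average of $e_{i\to j}$ over the nodes $j$ in slot $s$, so that $\bar e_{is_i}=b_i$. Let the minimizer play $k_j=K_{s_j}$, with $K_1,\dots,K_M$ independent and uniform on $[0,1]$. Then $z_i=\exp(\mathrm i\,\omega\sum_sK_s\bar e_{is})$, and
\[
|\E z_i\overline{z_j}|\le\min\Big\{1,\ \frac2{\omega|b_i-\bar e_{js_i}|}\Big\}.
\]
For fixed $j$ and $s_i$, this is at most $1/100$ for all but at most one of the $100$ symbols $b_i$. Averaging over $i$ in the group of $j$ gives $\E\|Y(z)\|_2^2\le1/(50T)$. Fix an outcome $K$ that attains this bound.

For any last move $a$, put $\delta=\frac1N\sum_i|a_i-z_i|$. Then $\|Y(a)-Y(z)\|_2^2\le2\delta/T$. By \eqref{eq:khin}, the payoff is at most
\[
\frac{0.2}{\sqrt T}+2\sqrt{\frac\delta T}-\frac\delta{\omega M}\le\frac{0.2}{\sqrt T}+\frac{\omega M}T=\frac{0.21}{\sqrt T}.
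\]
So $V_\one\le0.25/\sqrt T$ for large $N$.

\emph{The sample.} Call a sampled node good if no other sampled node has the same group and slot. The expected number of sampled nodes that are not good is at most $n^2/(TM)=n/100$. So there are at most $0.04n$ of them with probability at least $3/4$.

For each group $\tau$, choose a word $W_\tau\in\Omega^M$ with $W_\tau(s_i)=b_i$ for all its good nodes. Let each good node $i$ play $e_{i\to j}=W_{\tau_i}(s_j)$. In the last round play $a=z$, which incurs no penalty. Whatever the minimizer does, the good nodes of one group have $m_i$ within $1/n$ of a common value. Their $z_i$ are then within $\omega M/n=o(1)$ of a common unit number. The sample has $n+O(\sqrt n)$ nodes in probability, so $\|Y(a)\|_1\ge0.92-o(1)$ for every move $k$.

By symmetrization, contraction and the bound for finite maxima,
\[
\E\sup_{\|Y\|_1\le1}\Big|\sum_i\pi_i(w_i-1)\big(|\operatorname{Re}\langle U_i,Y\rangle|+|\operatorname{Im}\langle U_i,Y\rangle|\big)\Big|\le C\sqrt{\frac{\log T}n}=o(T^{-1/2}).
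\]
Clipping and the missing terms $j=i$ change the payoff by $O(n^{-1/2})=o(T^{-1/2})$ in probability, uniformly over the moves. Since $0.92/\sqrt3>0.5$, \eqref{eq:khin} shows that $V_w\ge0.5/\sqrt T$ with probability at least $1/2$ for large $M$. Hence $\E|V_w-V_\one|\ge1/(8\sqrt T)\ge cn^{-1/3}$. \qed

\end{document}
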